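# Nearest-pattern retrieval and the onset of spurious states in vector Hopfield networks with d ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the zero-temperature Hebbian network of $N$ unit vector spins, of fixed dimension $d\ge3$, storing $P=\alpha N$ independent uniform patterns. We prove the following statements, which hold with high probability as $N\to\infty$.

For every margin $\delta>0$ there is a positive load below which the network retrieves the nearest pattern from every cue whose largest overlap leads the others by $\delta$. At small load, every local minimum of the energy is either a memory state or has all its overlaps of order at most $\alpha^{1/4}$.

For $P\le cN^{1/3}$ there are no spurious minima: the energy has exactly $2P$ local minima, one for each pattern and sign. The exponent $1/3$ is sharp. For a constant $K$ and $N^{1/3}\log^KN\le P\le N/\log^KN$, there is a spurious minimum protected by a barrier of at least $P/\log^8N$.

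## I. Introduction

An associative memory should return the stored pattern closest to the cue, and it should never return something that was not stored. The Hopfield network with Ising spins [1] fails both requirements as soon as it stores three patterns, because mixtures of patterns are stable [2–5]. Its retrieval theorems for arbitrary cues accordingly cover only a small ball around each pattern [4]. The usual remedies change the couplings or the energy [6,7].

One can instead change the spins. Nicoletti, D'Amico and Negri [8] study the Hebb rule for unit vectors in $\mathbb R^d$ (see [9,10] for earlier models of this kind and [11] for other manifolds). Their replica computation gives a capacity that decays like $1/d$. They also find that mixtures become unstable. This rests on a Hessian computation for symmetric mixtures at $\alpha=0$, and on simulations for asymmetric mixtures and for $\alpha>0$.

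Their finding suggests that the plain Hebb rule with vector spins might meet both requirements above. Deciding this requires control of every cue and every local minimum of a finite network, which the equilibrium solution does not give.

**Contributions.** For every $d\ge3$ we show that the first requirement is met, up to an arbitrarily small margin, with a number of patterns proportional to $N$. The second is met up to $N^{1/3+o(1)}$ patterns and then fails. This transition lies inside the regime $\alpha=0$ of the phase diagram of [8].

Several ingredients have precedents. The sign in Lemma 1(b) expresses the known Schur-convexity of sums of spherical vectors [12–14]; we need strict and second-order forms of it, uniformly in $P$. Proving that an averaged landscape has no bad minima and transferring this to the sample is the standard route in tensor decomposition and dictionary learning [15–17]. Our construction of spurious minima uses Gaussian approximation of maxima, as in [18], and resampling of the disorder, as in [19].

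**Summary of results.**

- *The network retrieves the nearest pattern at small extensive load* (Theorem 1). This holds for all cues with a fixed margin simultaneously.
- *Recall is all or nothing at small load* (Theorem 2). No local minimum has an intermediate largest overlap.
- *Spurious minima first appear at $N^{1/3}$ patterns, up to logarithmic factors* (Theorems 3 and 4).

**Outline of the paper.** Section II defines the model. Section III treats small loads, and Section IV locates the onset of spurious states. Section V discusses what remains open. The longer proofs are in the appendices.

## II. Model definition

Fix $d\ge3$. The spins $S_1,\dots,S_N$ are unit vectors in $\mathbb R^d$, and the pattern spins $\xi_i^\mu$ are independent and uniform on the unit sphere. Let $X_i$ be the $d\times P$ matrix with columns $\xi_i^\mu$, and let $X$ be the $Nd\times P$ stack of these matrices. The couplings are $J_{ij}=X_iX_j^\top/N$ and the Mattis overlaps are $m=X^\top S/N$. The energy is

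$$
\mathcal H(S)=-\frac12\sum_{i\ne j}S_i\cdot J_{ij}S_j=-\frac N2|m|^2+\frac12\sum_iS_i\cdot J_{ii}S_i. \tag{1}
$$

Note that $0\preceq J_{ii}\preceq\alpha I$. The retrieval dynamics is the synchronous versor rule of [8]:

$$
S_i'=\hat h_i,\qquad h_i=z_i-J_{ii}S_i,\qquad z_i=X_im. \tag{2}
$$

Here $\hat x=x/|x|$. If $h_i=0$ the new spin is arbitrary; elsewhere $\hat0=0$. We often use $|\hat x-\hat y|\le2|x-y|/|x|$.

Most of the analysis concerns the functions

$$
V(u)=\sum_i|X_iu|,\qquad \Phi(u)=\mathbb E|X_1u|,\qquad u\in\mathbb R^P .
$$

For $u=\hat m$ we have

$$
N|m|=S\cdot Xu\le V(u). \tag{3}
$$

We write $L=\log N$ and $\epsilon=\sqrt{(P+L)/N}$. The constants $c,C>0$ depend only on $d$ and may change from line to line. "With high probability" (w.h.p.) refers to $N\to\infty$. We use standard concentration and Gaussian comparison inequalities freely [20].

## III. The network at small load

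### A. The mean-field map

To obtain estimates uniform in $P$, we sort the moduli of the coordinates of a unit vector. This makes it a point of

$$
\mathcal K=\Big\{u_1\ge u_2\ge\dots\ge0:\ \sum_\mu u_\mu^2\le1\Big\},
$$

which is compact under pointwise convergence. For $u\in\mathcal K$ put

$$
\sigma^2=1-\sum_\mu u_\mu^2,\qquad Z=\sum_\mu u_\mu\xi_\mu+\sigma g/\sqrt d,
$$

with independent uniform unit vectors $\xi_\mu$ and a standard Gaussian vector $g$. Let $U$ be independent and uniform in the unit ball. Define

$$
\Phi=\mathbb E|Z|,\qquad r_\mu=\frac{d-1}{d}\,\mathbb E\frac1{|Z+u_\mu(U-\xi_\mu)|},\qquad Q=\mathbb E\frac{1-(\hat Z\cdot\xi_1)^2}{|Z|}.
$$

The divergence theorem gives $\partial_\mu\Phi=\mathbb E[\hat Z\cdot\xi_\mu]=u_\mu r_\mu$, so $r_\mu$ is the gain of pattern $\mu$ in one step. Also $Q=\partial_1^2\Phi$, and $Q-(1-u_1^2)\Phi$ is the curvature of $\Phi$ on the unit sphere along $e_1-u_1u$.

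The *symmetric mixture of order $n\ge1$* is the point with $u_1=\dots=u_n=n^{-1/2}$.

**Lemma 1.**

(a) On $\mathcal K$ we have $\mathbb P(|Z|\le t)\le Ct^2$. The functions $\Phi$, $u_1r_1$ and $Q$ are continuous, and $c\le\Phi\le1$, with $\Phi=1$ only at $e_1$.

(b) Let $u_1>0$. Then $r_\mu\le r_1$ whenever $u_\mu>0$, and $r_\mu\le(d-1)/(du_1)$ for $\mu\ge2$. Moreover $r_1>\Phi$ unless $u$ is a symmetric mixture.

(c) At a symmetric mixture of order $n\ge2$, $Q>(1-u_1^2)\Phi$.

(d) There is $a_0>0$ such that all unit vectors $u,u'\in\mathbb R^P$ with sup-norms at most $b\le a_0$ satisfy

$$
\mathbb P(|Z|\le t)\le Ct^3,\qquad Q-(1-u_1^2)\Phi\ge cu_1^2,\qquad |\Phi(u)-\Phi(u')|\le Cb^2\sum_\mu|u_\mu^2-u_\mu'^2|.
$$

The proof is in Appendix A. The next lemma, proved in Appendix B, compares the finite network with these averages.

**Lemma 2.** If $\epsilon$ is below a small constant, then w.h.p. the following hold for all unit vectors $u$.

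(i) $\|X^\top X/N-I\|\le C\epsilon$. In particular $|m|\le2$ for every configuration.

(ii) $\big|\frac1N\sum_iX_i^\top\widehat{X_iu}-\nabla\Phi(u)\big|\le C\epsilon$. In particular $|V(u)/N-\Phi(u)|\le C\epsilon$.

(iii) At most $CN\epsilon^{8/5}$ sites have $|X_iu|\le\epsilon^{4/5}$.

(iv) If $|u_\mu|=\|u\|_\infty$, then

$$
\frac1N\sum_{i:\,|X_iu|\ge\sqrt\epsilon}\frac{1-(\widehat{X_iu}\cdot\xi_i^\mu)^2}{|X_iu|}\ge Q(u)-C\sqrt\epsilon .
$$

The error improves to $C\epsilon$ when $\|u\|_\infty\le a_0$.

For the rest of this section we work on this event.

### B. Retrieval dynamics

Since $|S-\xi^\mu|^2=2N(1-m_\mu)$, the nearest pattern is the one with the largest overlap. By the symmetry $S\to-S$, the next theorem applies equally to reversed patterns.

**Theorem 1.** Let $d\ge3$ and $0<\delta<1$. There are $\epsilon_0>0$ and $T$, depending only on $d$ and $\delta$, such that for $\epsilon\le\epsilon_0$ the following holds w.h.p. For every $\mu$, every trajectory of (2) with

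$$
m_\mu(0)\ge\max_{\nu\ne\mu}|m_\nu(0)|+\delta
$$

satisfies $m_\mu(t)\ge1-C\epsilon$ for all $t\ge T+C\log(1/\epsilon)$.

*Proof.* Take $\mu=1$. Write $u=\hat m$ and $m_\perp=(m_\nu)_{\nu\ge2}$, and let $m'$ be the overlaps after one step.

*One step.* We have $|S_i'-\hat z_i|\le\min(2,2\alpha/|z_i|)$. Parts (i)–(iii) of Lemma 2 therefore give

$$
|m'-\nabla\Phi(u)|\le C\epsilon^{4/5}/|m|. \tag{4}
$$

*Near the pattern.* For a small $b>0$, let $\mathcal U=\{m_1\ge1-\frac1{2d},\ |m_\perp|\le b\}$. On $\mathcal U$,

$$
|m_\perp'|\le\frac{2d-2}{2d-1}|m_\perp|+C\epsilon^{4/5},\qquad 1-m_1'\le C(|m_\perp|^2+\alpha^2).
$$

The first bound follows from (4) and Lemma 1(b). The second follows by summing the squares of $|S_i'-\xi_i^1|\le2|h_i-m_1\xi_i^1|/m_1$. So for $b=b(d)$ and $\epsilon$ small, $\mathcal U$ is invariant. After $C\log(1/\epsilon)$ steps in $\mathcal U$, and at all later times,

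$$
|m_\perp|\le C\epsilon^{4/5},\qquad m_1\ge1-C\epsilon. \tag{5}
$$

By Lemma 1(a,b) there is $\eta_0=\eta_0(d)>0$ such that $u_1>1-\eta_0$ implies $m'\in\mathcal U$, provided the error in (4) is small enough.

*Far from the pattern.* The set

$$
\mathcal K'=\{u\in\mathcal K:\ \delta/2\le u_1\le1-\eta_0,\ u_2\le(1-\delta/2)u_1\}
$$

is compact and contains no symmetric mixture. Hence $r_1\ge(1+\gamma)^2\Phi$ on it, for some $\gamma>0$. The vector $F=\nabla\Phi(u)$ satisfies $\Phi^2\le|F|^2=\sum u_\nu^2r_\nu^2\le r_1\Phi$. On $\mathcal K'$ it follows that

$$
F_1/|F|\ge(1+\gamma)u_1,\qquad |F_\nu|/F_1\le|u_\nu|/u_1 .
$$

Initially $|m|\ge\delta$, $u_1\ge\delta/2$ and $\max_{\nu\ge2}|u_\nu|/u_1\le1-\delta$. By (4), $|m|\ge c$ at later times. Each step taken in $\mathcal K'$ multiplies $u_1$ by at least $1+\gamma/2$, and raises the ratio by at most $C\epsilon^{4/5}/\delta^2$. For $\epsilon$ small, $u_1$ therefore exceeds $1-\eta_0$ within a bounded number of steps, before the ratio reaches $1-\delta/2$. The trajectory then enters $\mathcal U$. ∎

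The theorem is false for Ising spins, even with $P=3$. There, a cue with overlaps $(0.65,0.35,0.35)$ is sent to the stable mixture $\operatorname{sign}(\xi^1+\xi^2+\xi^3)$.

### C. Local minima

**Theorem 2.** Let $d\ge3$ and let $\epsilon$ be below a constant depending on $d$. W.h.p. every local minimum of $\mathcal H$ is of one of two kinds:

- a *memory state*, with $\|m\|_\infty\ge1-C\epsilon$;
- a *spurious state*, with $\|m\|_\infty\le C\sqrt\epsilon$ and $|m|\ge c$.

There is a memory state near each of the $2P$ configurations $\pm\xi^\mu$.

*Proof.* At a local minimum $h_i=\eta_iS_i$ for some scalars $\eta_i$, and

$$
\sum_i\eta_i|\tau_i|^2\ge\sum_{i\ne j}\tau_i\cdot J_{ij}\tau_j\qquad\text{whenever }\tau_i\perp S_i\text{ for all }i.
$$

Taking $\tau$ supported on one site gives $\eta_i\ge0$, so $S$ is a fixed point of (2). Let $\Pi_i$ be the projector orthogonal to $S_i$. From $z_i=\eta_iS_i+J_{ii}S_i$ we obtain $|\Pi_iz_i|\le\alpha$, $\ 0\le|z_i|-S_i\cdot z_i\le\alpha$, and

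$$
\frac1N|X^\top\tau|^2\le\sum_i(|z_i|+\alpha)|\tau_i|^2. \tag{6}
$$

*The norm of $m$.* Since $\sum S_i\cdot z_i=N|m|^2$, we have $|m|^2\le V(m)/N\le|m|^2+\alpha$. So either $|m|\le C\alpha$, or $|m|=\Phi(u)+O(\epsilon)$ with $u=\hat m$.

Suppose $|m|\le C\alpha$. We have

$$
0\le\sum_i\eta_i=N|m|^2-\frac1N\sum_{i,\mu}(S_i\cdot\xi_i^\mu)^2,
$$

so some $\mu$ has $\frac1N\sum_i(S_i\cdot\xi_i^\mu)^2\le C\alpha\le\frac12$. Then (6) with $\tau_i=\Pi_i\xi_i^\mu$ gives $N/4\le CN\alpha$, which is false. Hence $|m|=\Phi(u)+O(\epsilon)\ge c$.

*A test direction.* Relabel and change signs so that $u_1=\|u\|_\infty$. Put

$$
\omega_i=\frac{\mathbf 1\{|X_iu|\ge\sqrt\epsilon\}}{|z_i|}\le\frac C{\sqrt\epsilon},\qquad \tau_i=\omega_i\Pi_i\xi_i^1,\qquad A=\frac1N\sum_i\omega_i|\Pi_i\xi_i^1|^2 .
$$

The vector $y=e_1-u_1u$ has $|y|^2=1-u_1^2$, and $\tau\cdot Xy/N\ge A-C\epsilon$ because $|\Pi_iz_i|\le\alpha$. By Cauchy–Schwarz and (6),

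$$
(A-C\epsilon)_+^2\le(1-u_1^2)(1+C\epsilon)A,\qquad\text{so}\qquad A\le1-u_1^2+C\epsilon .
$$

Replacing $S_i$ by $\hat z_i$ in $A$ costs at most $C\alpha\max\omega_i^2\le C\epsilon$. Lemma 2(iv), and (4) with $m'=m$, now give

$$
Q-(1-u_1^2)\Phi\le C\sqrt\epsilon,\qquad u_1|r_1-\Phi|\le C\epsilon^{4/5}. \tag{7}
$$

The first bound improves to $C\epsilon$ if $u_1\le a_0$.

*The three ranges of $u_1$.* If $u_1\le a_0$, Lemma 1(d) gives $u_1^2\le C\epsilon$, and the state is spurious.

On the compact set $\{a_0\le u_1\le1-\eta_0\}\subset\mathcal K$, the continuous function $\max\{r_1-\Phi,\ Q-(1-u_1^2)\Phi\}$ is positive by Lemma 1(b,c). For small $\epsilon$ this contradicts (7).

If $u_1>1-\eta_0$, the fixed point lies in $\mathcal U$ and satisfies (5), so it is a memory state.

*Existence.* The set $\{\mathcal H\le-N(1-\alpha)/2\}$ contains every $\pm\xi^\mu$. On it $|m|^2\ge1-\alpha$, so $\Phi(u)\ge1-C\epsilon$ by (3), and $\|u\|_\infty>0.9$ by Lemma 1(a). The set thus splits into $2P$ disjoint compact pieces. A minimizer of $\mathcal H$ on each piece is a memory state. ∎

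## IV. The onset of spurious states

A unit vector in $\mathbb R^P$ has a coordinate with $u_1^2\ge1/P$, while a spurious state needs $u_1^2\le C\epsilon$. These bounds meet when $P^3$ is of order $N$.

### A. Below the threshold

**Theorem 3.** For $d\ge3$ there is $c>0$ such that, if $P\le cN^{1/3}$, then w.h.p. $\mathcal H$ has exactly $2P$ local minima. They are memory states, one near each $\pm\xi^\mu$.

*Proof.* For small $c$, the remark above excludes spurious states. Let $S,S'$ be two memory states near $\xi^1$. By (5), uniformly in $i$,

$$
|h_i-\xi_i^1|\le|1-m_1|+\sqrt P\,|m_\perp|+\alpha=o(1),
$$

and the same holds for $h_i'$. Let $\Pi$ now be the block-diagonal projector whose blocks are orthogonal to the $\xi_i^1$. Differentiating $x\mapsto\hat x$ gives $S_i-S_i'=(\Pi_i+o(1))(h_i-h_i')$. With $y=m-m'$ this reads

$$
S-S'=\Pi Xy+o(|S-S'|).
$$

Hence $|S-S'|\le C\sqrt N|y|$ and $y=\frac1NX^\top\Pi Xy+o(|y|)$.

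The matrix $X^\top\Pi X/N$ has mean $\frac{d-1}d\operatorname{diag}(0,1,\dots,1)$. By Hoeffding's inequality, w.h.p. its entries are within $C\sqrt{L/N}$ of their means, for every choice of the reference pattern. Its norm is then at most $\frac{d-1}d+o(1)$. So $y=0$ and $S=S'$. ∎

Only the first- and second-order conditions were used. Every other critical point therefore has a direction of negative curvature.

### B. Above the threshold

**Theorem 4.** For $d\ge3$ there is $K$ such that, if $N^{1/3}L^K\le P\le NL^{-K}$, then w.h.p. $\mathcal H$ has a local minimum with $\|m\|_\infty\le\alpha^{1/4}$. Along every continuous path from it to a memory state, the energy rises by at least $PL^{-8}$.

We maximize $V$ over directions with no large coordinate, and show that the constraint is not reached. Put $a=\alpha^{1/4}L^{-5/2}$. For a network with $n$ patterns, let

$$
\mathcal D_n=\{u\in\mathbb R^n:\ |u|=1,\ \|u\|_\infty\le a\},\qquad M_n=\max_{\mathcal D_n}V .
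$$

**Proposition 5.** In the range of Theorem 4, w.h.p. every $u\in\mathcal D_P$ with $\|u\|_\infty=a$ has $V(u)\le M_P-PL^{-7}$.

The proof is in Appendix C.

*Proof of Theorem 4.* By Hoeffding's inequality, w.h.p. $\max_i\|J_{ii}-\frac\alpha dI\|\le C\sqrt{PL}/N$. The last term of (1) is then constant up to $C\sqrt{PL}$.

Let $u^*$ attain $M_P$, which is at least $cN$. By the proposition, $\|u^*\|_\infty<a$. Choose $S^*$ with $S^*\cdot Xu^*=V(u^*)$. The linear function $u\mapsto S^*\cdot Xu$ lies below $V$, so it has a local maximum on the sphere at $u^*$. Hence $m(S^*)=M_Pu^*/N$, and $S^*$ lies in the open set $\Omega=\{\|m\|_\infty<a|m|\}$.

On $\partial\Omega$, (3) and the proposition give $N|m|\le M_P-PL^{-7}$. There,

$$
\mathcal H\ge\mathcal H(S^*)+cPL^{-7}-C\sqrt{PL}\ge\mathcal H(S^*)+PL^{-8}.
$$

A minimizer of $\mathcal H$ on $\overline\Omega$ is thus a local minimum with $\|m\|_\infty\le2a$. Every path from it to a memory state crosses $\partial\Omega$. ∎

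## V. Discussion

*Retrieval.* By Theorem 1, as the load tends to zero the basins of attraction approach the Voronoi cells of the signed patterns. The mechanism is Lemma 1(b): the leading pattern always has the largest gain. Our constants come from compactness, and we do not claim that Theorems 1 and 2 extend up to the critical capacity of [8].

*Spurious states.* The first spurious minima of the vector network are spread over a positive fraction of all the patterns, up to logarithms. They are held in place by sample fluctuations, and they appear while $P/N$ still tends to zero. They do not capture cues with a fixed margin.

Three questions remain open.

- Theorems 3 and 4 leave a logarithmic window, and Theorem 4 stops a logarithmic factor short of extensive load.
- The case $d=2$ needs a different argument, because Schur-convexity fails there. The values of $\Phi$ at the symmetric mixtures of orders two and three are about $0.900$ and $0.909$ [21].
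- We have not treated positive temperature or structured patterns.

## Appendix A: Gains and curvature of mixtures

We prove Lemma 1. Let $j(k)$ and $\tilde j(k)$ be the characteristic functions of $\xi_1$ and $U$ at a vector of length $k$. These normalized Bessel functions satisfy

$$
j'=-\frac kd\,\tilde j,\qquad (k^d\tilde j)'=d\,k^{d-1}j,\qquad |j|\le(1+ck^2)^{-1/2},\qquad|\tilde j|\le Ck^{-2}. \tag{A1}
$$

The two bounds use $d\ge3$. The characteristic function of $Z$ is $\psi(k)=e^{-\sigma^2k^2/2d}\prod_\mu j(u_\mu k)$. We write $\psi_\mu$ and $\psi_{\mu\nu}$ when the indicated factors are omitted.

If $u_1\le a_0$, concavity of the logarithm gives $|j(u_\mu k)|\le(1+ca_0^2k^2)^{-u_\mu^2/2a_0^2}$, and likewise for the Gaussian factor. For small $a_0$ it follows that

$$
|\psi|,\ |\psi_\mu|\le C(1+k)^{-d-1}\qquad(u_1\le a_0). \tag{A2}
$$

**Part (a).** If $u_1\le a_0$, then $Z$ has a bounded density by (A2). This also gives the first claim of (d). If $u_1>a_0$, conditioning on everything except $\xi_1$ gives $\mathbb P(|Z|\le t)\le Ct^{d-1}$.

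So $|Z|$ and $|Z|^{-1}$ are uniformly integrable. In particular $\Phi$ is $C^2$ on $\mathbb R^P\setminus\{0\}$, with derivatives taken under the expectation.

Since $u_\mu\le\mu^{-1/2}$, the value $\psi_1(k)$ is continuous on $\mathcal K$, and hence so is the law of $(\xi_1,Z)$. This proves the continuity claims, and $\Phi\ge c$ follows by compactness. Finally, $\mathbb E|Z|^2=1$, and $|Z|$ is constant only at $e_1$.

**Part (b).** By scaling, $\Phi=c_d\int_0^\infty(1-\psi)k^{-2}dk$ with $c_d>0$. Differentiating gives, for $u_\mu>0$,

$$
r_\mu=\frac{c_d}d\int_0^\infty\tilde j(u_\mu k)\,\psi_\mu(k)\,dk .
$$

When $\sigma>0$ or $u_1\le a_0$, we add a dummy index with $u_0=0$ and define $r_0$ by the same formula. Then $\partial_\sigma\Phi=\sigma r_0$, and

$$
\Phi=\mathbb E[\hat Z\cdot Z]=\sum_\mu u_\mu^2r_\mu+\sigma^2r_0. \tag{A3}
$$

Differentiating $t^d[\tilde j(tx)j(ty)-j(tx)\tilde j(ty)]$ in $t$, using (A1), gives Lommel's identity

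$$
\tilde j(x)j(y)-j(x)\tilde j(y)=\frac{x^2-y^2}d\int_0^1t^{d+1}\tilde j(tx)\tilde j(ty)\,dt .
$$

Therefore $r_\mu-r_\nu=(u_\mu^2-u_\nu^2)\kappa_{\mu\nu}$, where

$$
\kappa_{\mu\nu}=\frac{c_d}{d^2}\int_0^1t^{d+1}\int_0^\infty k^2\,\tilde j(tu_\mu k)\,\tilde j(tu_\nu k)\,\psi_{\mu\nu}(k)\,dk\,dt . \tag{A4}
$$

The integral converges absolutely, by (A1) when $u_\mu,u_\nu>0$ and by the decay of $\psi_\mu$ when $\nu=0$.

Let $Z''$ be $Z$ without the terms $\mu$ and $\nu$, and let $U'$ be an independent copy of $U$. Consider the projection onto $\mathbb R^3$ of $t(u_\mu U+u_\nu U')+Z''$. By Fourier inversion, the inner integral in (A4) is $2\pi^2$ times its density at the origin. So $\kappa_{\mu\nu}\ge0$, and $\kappa_{10}>0$ if $\sigma>0$.

Also $\kappa_{1\nu}>0$ if $u_\nu>0$. Indeed, the projection of $t(u_1U+u_\nu U')$ has positive density on the open ball of radius $t(u_1+u_\nu)$. And $|Z''|<u_1+u_\nu/2$ with positive probability, because steps of length at most $u_1$ can be oriented so that their sum has length at most $u_1$.

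Hence $r_1\ge r_\nu$. By (A3), $r_1=\Phi$ forces $\sigma=0$ and every nonzero $u_\nu$ equal to $u_1$.

Lastly, $|x|^{-1}$ is superharmonic for $d\ge3$. For a unit vector $e$ this gives $\mathbb E|x+u_1\xi_1|^{-1}=\mathbb E\big||x|\xi_1+u_1e\big|^{-1}\le1/u_1$, which is the bound on $r_\mu$ for $\mu\ge2$.

**Part (c).** Near a symmetric mixture,

$$
\partial_1\Phi-\partial_2\Phi=(u_1-u_2)\big[r_2+u_1(u_1+u_2)\kappa_{12}\big].
$$

At the mixture $r_2=\Phi$, so $\partial_1^2\Phi-\partial_1\partial_2\Phi=\Phi+2\kappa_{12}/n$. Homogeneity and symmetry give $\partial_1^2\Phi+(n-1)\partial_1\partial_2\Phi=0$. Hence

$$
Q=(1-1/n)(\Phi+2\kappa_{12}/n)>(1-u_1^2)\Phi .
$$

**Part (d).** By (A1), $-j''=j-\frac{d-1}d\tilde j$, so $Q=dr_0-(d-1)r_1$. Since $\Phi\le r_1$,

$$
Q-(1-u_1^2)\Phi\ge Q-(1-u_1^2)r_1=u_1^2(r_1-d\kappa_{10}).
$$

Put $\lambda=\frac{c_d}d\int_0^\infty e^{-k^2/2d}dk$. As $u_1\to0$, dominated convergence with (A2) gives $r_1\to\lambda$ and $d\kappa_{10}\to\frac d{d+2}\lambda$, uniformly in $P$. After decreasing $a_0$, this proves the curvature bound.

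By (A2) and (A4), $|r_\mu-r_0|\le Cb^2$. Join $(u_\mu^2)$ to $(u_\mu'^2)$ by a segment. The increments of the squares sum to zero, and $\partial\Phi/\partial(u_\mu^2)=r_\mu/2$. The last bound follows. ∎

## Appendix B: Uniform estimates

We prove Lemma 2. For a unit vector $y$, the variable $|X_iy|$ is sub-Gaussian with second moment 1. Part (i) follows from Bernstein's inequality and a $1/4$-net.

For the other parts we use two published results.

- A class of sets with $p$ real parameters, defined by a bounded number of polynomial inequalities of bounded degree, has VC dimension $O(p)$ [22].
- Let a class have VC dimension $D$, let $p\le1/2$, and let $\theta,\gamma\in(0,1)$. If $N\ge C\theta^{-2}p^{-1}(D\log\frac1p+\log\frac1\gamma)$, then with probability $1-\gamma$ the empirical measure of $N$ samples satisfies $|\mathbb P_NA-\mathbb PA|\le\theta\max(p,\mathbb PA)$ for all $A$ in the class [23].

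Consider the level sets of the following functions of a $d\times P$ matrix $x$, with parameters $u$ and $y$:

$$
|xu|,\qquad f=\widehat{xu}\cdot xy+1+|xy|^2,\qquad q=\mathbf 1\{|xu|\ge\sqrt\epsilon\}\,\frac{|xy|^2-(\widehat{xu}\cdot xy)^2}{|xu|}.
$$

They form a class of VC dimension at most $CP$. Apply the second result for every dyadic $p\ge\epsilon^{8/5}$, with $\theta=C\epsilon p^{-3/5}$ and $\gamma=p/N$. W.h.p. all these sets then satisfy

$$
|\mathbb P_NA-\mathbb PA|\le C\epsilon\max(\mathbb PA,\epsilon^{8/5})^{2/5}. \tag{B1}
$$

Together with Lemma 1(a), this gives (iii).

Suppose that $\varphi\ge0$ is one of the functions above and that $\mathbb P(\varphi>t)\le Ct^{-3}$. Integrating (B1) over $0\le t\le\epsilon^{-1/2}$ gives

$$
\mathbb P_N\varphi\ge\mathbb E\varphi-C\epsilon. \tag{B2}
$$

Apply this to $f$ and use (i). We get $\mathbb P_N(\widehat{xu}\cdot xy)\ge\nabla\Phi(u)\cdot y-C\epsilon$ for every unit $y$, which is (ii).

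For (iv) take $y=e_\mu$. In general $\mathbb Eq\ge Q-C\sqrt\epsilon$ by Lemma 1(a), and $q\le\epsilon^{-1/2}$, so (B1) suffices. If $\|u\|_\infty\le a_0$, Lemma 1(d) gives $\mathbb Eq\ge Q-C\epsilon$ and $\mathbb P(q>t)\le Ct^{-3}$, so (B2) applies. ∎

## Appendix C: Construction of a spurious state

We prove Proposition 5. Near the threshold the gap $PL^{-7}$ is much smaller than $\sqrt N$, the general bound on the fluctuations of $M_P$. We therefore freeze all but a small block of patterns and compare two maxima within the same frozen sample. We then replace the block by a Gaussian one, whose rotation invariance penalizes a large coordinate.

### 1. Parameters and uniform bounds

In this appendix we take $\epsilon=\sqrt{P/N}$, and set

$$
a^2=\epsilon L^{-5},\qquad \rho=4a\sqrt L,\qquad k=\lceil Pa^2L\rceil,\qquad \Gamma=\sqrt{NPL}.
$$

Both $\epsilon$ and $(P\epsilon)^{-1}$ are at most $L^{-K/2}$. A quantity is *negligible* if it is at most $CL^C\max(\epsilon,(P\epsilon)^{-1})^c$, with constants independent of $K$. Examples are $\rho$, $kL/P$ and $(Pa^2)^{-1}$. Finitely many such quantities occur, and we choose $K$ so large that all are below $L^{-10}$. Note that

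$$
\rho^2\Gamma=16PL^{-7/2},\qquad N\rho^4L=256PL^{-7}.
$$

By symmetry and a union bound, it suffices to treat the face $|u_1|=a$ with failure probability $O(N^{-2})$.

Let $Y$ be the matrix of the first $k$ patterns. From now on $X$ denotes the matrix of the other $n=P-k$ patterns. A unit vector is *flat* if its sup-norm is at most $2a$. For $v\in\mathbb R^n$ flat and $w\in\mathbb R^k$, write $[w,v]=(w,v)/\sqrt{1+|w|^2}$. Define

$$
\omega(x)=\frac1{\max(|x|,\rho)},\qquad s(v)=\big(\omega(X_iv)X_iv\big)_i,\qquad B(x,y)=|x+y|-|x|-\omega(x)\,x\cdot y .
$$

With $R(v,w)=\sum_iB(X_iv,Y_iw)$ we have the identity

$$
\sqrt{1+|w|^2}\;V([w,v])=V(v)+s(v)\cdot Yw+R(v,w). \tag{C1}
$$

Fix $\tau\in[\rho,1]$ and $r\in(0,1)$, and put $\bar R=R-\mathbb ER$. With probability $1-O(N^{-10})$, the full pattern matrix has norm at most $2\sqrt N$ and the following bounds hold. They are uniform over all $x$, all flat $u,u'$, all flat $v,v'$ with $|v-v'|\le r$, and all $|w|\le\tau$.

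$$
|V(x)-N\Phi(x)|\le C\Gamma|x|,\qquad |V(u)-V(u')|\le C\Gamma|u-u'|+1, \tag{C2}
$$

$$
\#\{i:|X_iv|\le t\}\le CNt^3\quad\text{for }t\ge\rho, \tag{C3}
$$

$$
|\bar R(v,w)|\le C\tau^2\Gamma,\qquad |\bar R(v,w)-\bar R(v',w)|\le C(r^{1/4}\tau^2\Gamma+\tau PL). \tag{C4}
$$

To prove them, take union bounds over nets of mesh $N^{-10}$, which have $e^{CPL}$ points. The functions $X_iv$, $V$ and $R$ are $N^3$-Lipschitz, so the nets suffice. Bound (C2) follows from sub-Gaussian concentration and Lemma 1(d). Bound (C3) follows from Chernoff's bound at dyadic $t$, since $N\rho^3\gg PL$.

For (C4), direct calculation gives

$$
|B|\le2|y|,\qquad |B|\le C(|y|+\rho)^2\omega(x),\qquad |\nabla_xB|\le C(|y|+\rho)^2\omega(x)^2 .
$$

Join $x$ to $x'$ by a short path that avoids the ball of radius $\min(|x|,|x'|)$. Interpolating between the last two bounds gives

$$
|B(x,y)-B(x',y)|\le C(|y|+\rho)^2\,|x-x'|^{1/4}\max(\omega(x),\omega(x'))^{5/4}.
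$$

By Lemma 1(d), $\mathbb E\,\omega(X_iv)^{11/4}\le C$. Hölder's inequality then bounds the variances of the summands in (C4) by $C\tau^4$ and $Cr^{1/2}\tau^4$. Since $Y_iw$ is sub-Gaussian and independent of $X_i$, Bernstein's moment condition holds with scale $C\tau$. This gives (C4), as $\tau PL\le\tau^2\Gamma$.

If also $\|w\|_\infty\le2a$, Lemma 1(d) gives

$$
\mathbb ER(v,w)=N\Phi(v)\big(\sqrt{1+|w|^2}-1\big)+O(Na^2\tau^2). \tag{C5}
$$

Inserting (C2), (C4) and (C5) in (C1) yields

$$
V([w,v])=V(v)+\frac{s(v)\cdot Yw}{\sqrt{1+|w|^2}}+O(\tau^2\Gamma). \tag{C6}
$$

All of this holds for any block $Y$ of at most $P$ patterns.

We also need a *mass bound*. Suppose a random point of $\mathcal D_{n'}$ has exchangeable coordinates. Then with probability $1-N^{-10}$, the squares of $k'$ given coordinates sum to at most $2k'/n'+10a^2L$. This is Chernoff's bound for sampling without replacement. Maximizers can be chosen exchangeable by relabelling the patterns at random before breaking ties.

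### 2. The near-maximizers form a thin set

Let

$$
\mathcal N=\{v\in\mathbb R^n:\ |v|=1,\ \|v\|_\infty\le a\sqrt{1+4\rho^2},\ V(v)\ge M_n-N\epsilon\sqrt\rho\}.
$$

This set depends only on $X$. We claim that, outside a set of $X$ of probability $O(N^{-8})$,

$$
\mathbb E_g\sup_{v\in\mathcal N}g\cdot s(v)\le\eta N\epsilon,\qquad \eta=CL\big(\rho^{1/4}+(Pa^2)^{-1/2}\big). \tag{C7}
$$

Here $g$ is standard Gaussian in $\mathbb R^{Nd}$, and $\eta$ is negligible.

Add to $X$ a block $Y'$ of $k'=\lceil\sqrt\rho/a^2\rceil$ fresh patterns. Take $w=(a,\dots,a)$ and $\theta=|w|\asymp\rho^{1/4}$. For $v\in\mathcal N$ we have $[w,v]\in\mathcal D_{n+k'}$, so (C6) gives

$$
\sup_{\mathcal N}s(v)\cdot Y'w\le2\big(M_{n+k'}-M_n+N\epsilon\sqrt\rho+C\theta^2\Gamma\big).
$$

Take a maximizer for $M_{n+k'}$ and delete its new coordinates. Restore unit norm by increasing the moduli of the others, keeping them at most $a$. The squared displacement is at most twice the deleted mass. By the mass bound and (C2),

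$$
M_{n+k'}-M_n\le C\Gamma\big(\theta(Pa^2)^{-1/2}+\rho\big).
$$

So $\zeta=Y'w/\theta$ satisfies $\sup_{\mathcal N}s(v)\cdot\zeta\le C\Gamma(\rho^{1/4}+(Pa^2)^{-1/2})$ with probability $1-O(N^{-10})$. The supremum never exceeds $N^2$. By Markov's inequality, its conditional mean given $X$ obeys the same bound outside a set of probability $O(N^{-8})$.

The blocks $\zeta_i$ are independent and rotation invariant, with $\mathbb E|\zeta_i|\ge c$. For independent uniform unit vectors $\xi_i$, the function $(t_i)\mapsto\mathbb E\sup_v\sum_it_i\,\xi_i\cdot s_i(v)$ is convex and even in each variable. Replacing $\zeta$ by $(\xi_i)$ therefore costs a constant factor. Replacing $(\xi_i)$ by $g$ costs a factor $\mathbb E\max_i|g_i|\le C\sqrt L$. This proves (C7).

We deduce a covering bound. Set $r=\eta^{1/4}$, and let $v,v'$ be flat with $|v-v'|\ge r$. Then $\Phi(v)+\Phi(v')-\Phi(v+v')\ge cr^2$. This is immediate if $|v+v'|$ is below a small constant, and otherwise follows from Lemma 1(d) and $|v+v'|\le2-r^2/4$. Since $r^2\gg\rho\ge\Gamma/N$,

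$$
(s(v')-s(v))\cdot Xv'\ge V(v)+V(v')-V(v+v')-2N\rho\ge cNr^2 .
$$

Thus $|s(v)-s(v')|\ge cr^2\sqrt N$. By Sudakov's minoration and (C7), a maximal $r$-separated subset $\mathcal N_0$ of $\mathcal N$ has

$$
\log|\mathcal N_0|\le C\eta P. \tag{C8}
$$

From now on we fix $X$ such that (C7) holds and such that (C2)–(C4), with this $r$ and $\tau=2\rho$, hold with conditional probability at least $1-N^{-2}$. The excluded $X$ have probability $O(N^{-8})$.

### 3. Quadratic expansion in the block

Let $|w|\le2\rho$. For every $x$,

$$
\mathbb E_YB(x,Y_iw)=\frac{d-1}{2d}|w|^2\omega(x)+O(\rho^4\omega(x)^3).
$$

For $|x|\ge\rho$ this is Taylor's formula: the odd terms have mean zero, and the remainder after third order is at most $C|y|^4/|x|^3$. For $|x|<\rho$ all terms are $O(\rho)$.

By (C3), $\sum_i\omega(X_iv)^2\le CN$ and $\sum_i\omega(X_iv)^3\le CNL$. Apply Bernstein's inequality conditionally on $X$, with a union bound over $v_0\in\mathcal N_0$ and a net of $w$. It shows that $R(v_0,w)$ differs from its conditional mean by at most

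$$
C\rho^2\sqrt{N(\eta P+kL)}+C\rho PL,
$$

which is a negligible multiple of $P$.

Now suppose also $\|w\|_\infty\le2a$. By (C4) and (C5), moving from $v_0$ to any $v\in\mathcal N$ within distance $r$ changes $R$ by $O(PL^{-7})$. By (C2) and (C6), $|s(v)\cdot Yw|\le C\rho\Gamma$. Define

$$
\lambda(v)=\frac{d-1}{2d}\max_{v_0\in\mathcal N_0,\ |v-v_0|\le r}\ \sum_i\omega(X_iv_0)-\frac{V(v)}2 .
$$

Expanding the square root in (C1), we obtain with conditional probability $1-O(N^{-2})$

$$
V([w,v])=V(v)+\lambda(v)|w|^2+s(v)\cdot Yw+O(PL^{-7}), \tag{C9}
$$

uniformly over $v\in\mathcal N$ and these $w$. Comparing (C9) with (C6) at one $w$ of length $\rho$ shows that $|\lambda(v)|\le C\Gamma$. This last bound involves $X$ only.

For a compact set $T\subset\{|w|\le2\rho\}$ and an $Nd\times k$ matrix $y$, put

$$
F_T(y)=\max\Big\{V(v)+\lambda(v)|w|^2+s(v)\cdot yw:\ v\in\mathcal N,\ w\in T,\ \|v\|_\infty\le a\sqrt{1+|w|^2}\Big\}.
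$$

### 4. Replacing the block by a Gaussian one

**Lemma 6.** Let $Y=(Y_j)$ have independent blocks uniform on the unit sphere of $\mathbb R^d$, and let $G$ have independent $N(0,I/d)$ blocks. Consider at most $e^\ell$ pairs $(c,t)$, with $c\in\mathbb R$ and all blocks $|t_j|\le b$. Suppose that $\mathbb E\max g\cdot t\le W$ for a standard Gaussian $g$, and that $0<b\ell\le W$. Then

$$
\big|\mathbb E\max(c+Y\cdot t)-\mathbb E\max(c+G\cdot t)\big|\le C\sqrt{bW\ell}.
$$

*Proof.* Put $\beta=\sqrt{\ell/(bW)}$, so that $\beta b\le1$, and let

$$
f(y)=\beta^{-1}\,\mathbb E_g\log\sum e^{\beta(c+(y+\beta bg)\cdot t)} .
$$

Then $0\le f(y)-\max(c+y\cdot t)\le\ell/\beta+\beta bW$.

Let $\langle\cdot\rangle$ be the corresponding Gibbs average, and let $v_j(y)=\mathbb E_g\langle|t_j-\langle t_j\rangle|^2\rangle$. Gaussian integration by parts gives

$$
\beta^2b\sum_jv_j(y)=\mathbb E\,g\cdot\langle t\rangle\le W\qquad\text{for every }y.
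$$

The fourth derivatives of $f$ in block $j$ are $\beta^3$ times averaged fourth cumulants, so they are at most $C\beta^3b^2v_j(y)$. Moving $y_j$ by $\Delta$ changes $v_j$ by a factor of at most $e^{2|\Delta|}$.

Differentiate $\mathbb Ef(y)$ along $y=\sqrt\theta\,Y+\sqrt{1-\theta}\,G$, and expand $\nabla_jf$ to second order around $y_j=0$. The polynomial terms cancel, because the first three moments of $Y_j$ and $G_j$ agree. By the two bounds just stated and the independence of the blocks, the remainders sum to at most

$$
\frac{C\beta^3b^2}{\sqrt{\theta(1-\theta)}}\sum_j\mathbb Ev_j(y)\le\frac{C\beta bW}{\sqrt{\theta(1-\theta)}} .
$$

Integrate in $\theta$ and use $\ell/\beta=\beta bW=\sqrt{bW\ell}$. ∎

Apply the lemma to $F_T$ with $T\subset[-2a,2a]^k$, taking $t=s(v)\otimes w$ and $b=2a$. Keeping the best point in each cell of diameter $N^{-10}$ allows $\ell=CPL$. By the Sudakov–Fernique inequality and (C7), the Gaussian width is at most $C\rho(\eta N\epsilon+\sqrt{Nk})$, so we may take $W=C\rho\eta N\epsilon\ge b\ell$. The resulting error is at most $CP\sqrt{\eta L}$.

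Moreover $F_T$ is $2\rho\sqrt N$-Lipschitz. By concentration on products of spheres, $F_T(Y)$ is within $C\rho\sqrt{NL}\le CP(P\epsilon)^{-1/2}$ of its mean with probability $1-N^{-10}$. Both errors are negligible multiples of $P$, so

$$
F_T(Y)=\mathbb EF_T(G)+O(PL^{-7}). \tag{C10}
$$

### 5. The cost of a large coordinate

Let $T_0=\{|w|\le2\rho\}$. For a unit vector $e\in\mathbb R^k$, let $T_e=\{|w|\le\rho,\ |w\cdot e|\ge a\}$. We claim that

$$
\mathbb EF_{T_0}(G)-\mathbb EF_{T_{e_1}}(G)\ge cPL^{-13/2}. \tag{C11}
$$

Let $D(G)\ge0$ be the average of $F_{T_0}(G)-F_{T_e}(G)$ over a uniform direction $e$. By rotation invariance, the left side of (C11) is $\mathbb ED$.

Fix $G$. At least half of the directions $e$ satisfy $F_{T_e}\ge F_{T_0}-2D$. Among their maximizers, choose a maximal family $(v_l,w_l)$, $l\le p$, with $|w_l\pm w_{l'}|\ge a/2$ for $l\ne l'$. Each of these directions then has $|e\cdot w_l|\ge a/2$ for some $l$. For a given $l$, that condition has measure at most $2e^{-ka^2/8\rho^2}$. Hence $\log p\ge cPa^2$.

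By (C3), $N\ge|s(v)|^2\ge N(1-C\rho^3)$. Also $|s\otimes w-s'\otimes w'|\ge\min_\pm\big||s|w\pm|s'|w'\big|$. So the tensors $s(v_l)\otimes w_l$ are $a\sqrt N/4$-separated. For an independent copy $\tilde G$ of $G$, Sudakov's minoration gives

$$
\mathbb E_{\tilde G}\max_l\,s(v_l)\cdot\tilde Gw_l\ge ca^2N\epsilon .
$$

For $0<t\le1$, the matrix $G'=(G+t\tilde G)/\sqrt{1+t^2}$ has the same law as $G$. The pairs $(v_l,\sqrt{1+t^2}\,w_l)$ are admissible for $T_0$. Evaluating at them and using $|\lambda|\le C\Gamma$,

$$
F_{T_0}(G')\ge F_{T_0}(G)-2D-Ct^2\rho^2\Gamma+t\max_l\,s(v_l)\cdot\tilde Gw_l .
$$

Taking expectations gives $2\,\mathbb ED\ge a^2N\epsilon\,(ct-Ct^2L^{3/2})$. Since $a^2N\epsilon=PL^{-5}$, choosing $t$ to be a small multiple of $L^{-3/2}$ proves (C11).

The optimal $w$ in $F_{T_0}(G)$ can be chosen with a uniform direction. With probability $1-N^{-10}$ it then has $\|w\|_\infty\le C\rho\sqrt{L/k}\le a$. All these maxima are $O(N)$ in mean square, so

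$$
\mathbb EF_{T_0\cap[-a,a]^k}(G)\ge\mathbb EF_{T_0}(G)-1. \tag{C12}
$$

### 6. End of the proof

Let $u=[w,v]$ maximize $V$ on the face $\{u\in\mathcal D_P:|u_1|=a\}$. Its coordinates $2,\dots,P$ are exchangeable, so the mass bound gives $|w|\le\rho$ with probability $1-N^{-10}$. Then $w\in T_{e_1}\cap[-2a,2a]^k$ and $\|v\|_\infty\le a\sqrt{1+|w|^2}$.

Suppose that $V(u)>M_P-PL^{-7}$. Since $M_P\ge M_n$, (C2) gives $V(v)\ge M_n-P-C\rho\Gamma$, so $v\in\mathcal N$. By (C9) and (C10),

$$
V(u)\le\mathbb EF_{T_{e_1}}(G)+CPL^{-7}.
$$

On the other hand, every pair admissible for $T_0\cap[-a,a]^k$ has $[w,v]\in\mathcal D_P$. By (C9), (C10) and (C12),

$$
M_P\ge\mathbb EF_{T_0}(G)-CPL^{-7}.
$$

With (C11), this gives $V(u)\le M_P-cPL^{-13/2}+CPL^{-7}$, a contradiction for large $N$. The excluded events have total probability $O(N^{-2})$. ∎
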